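# Which Group Size Goes Where? Risk-Based Dorfman Testing with a Limited Number of Group Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In risk-based Dorfman testing, subjects are ranked by risk and divided into groups, and a laboratory may support only a few distinct group sizes. We ask in which order the sizes should appear along the ranking, and whether limiting their number makes the design problem hard. For a known risk vector, with sensitivity and specificity independent of group size, we obtain three results. (1) Any scheme can be rearranged, without increasing expected false negatives, false positives, or tests, so that its sizes avoid the pattern 132. (2) Under a nondegeneracy condition on the costs, every 132-avoiding permutation is the uniquely optimal order of some prescribed sizes. (3) An optimal scheme for $N$ subjects with at most $\gamma$ sizes can be found in $O(\gamma^2N^4)$ operations, and the entire Pareto frontier in polynomial time. In contrast, the static problem with a size limit is NP-hard, even for a perfect test, when the batch is drawn from a finite list of risk vectors or from a finite mixture of iid populations. The static problem for a single iid population remains open.

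**Keywords:** group testing • Dorfman testing • risk-based testing • pattern avoidance • dynamic programming • computational complexity

## 1. Introduction and Motivation

Screening a large population one subject at a time is expensive. Dorfman (1943) proposed testing specimens in groups and retesting the members of each positive group. When subjects differ in risk, the tester must choose both the group sizes and the members of each group. Hwang (1975) showed that, for a perfect test and known risks, it is optimal to cut the risk ranking into consecutive groups. Aprahamian et al. (2019) extended this result to imperfect tests and misclassification costs, which reduces the design problem to a shortest path problem.

Aprahamian et al. (2020) studied static schemes, which are reused for every batch, and added an operational requirement: at most $\gamma$ distinct group sizes may be used. This requirement links distant edges of the path, because a size used once can be used again for free. They solve the resulting model as a mixed integer program, and point to the NP-hardness of general partitioning and constrained shortest path problems. This leaves the complexity of the testing problem itself undecided, even for known risks. Enumerating the sets of permitted sizes takes time exponential in $\gamma$.

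The difficulty is that consecutiveness does not say *which size goes where*. If sizes always decreased with risk, a single pass along the ranking could count them. The heuristics of McMahan et al. (2012) use decreasing sizes, but this structure is not optimal in general (Aprahamian et al. 2019). The partitioning literature gives conditions for consecutive optimal partitions (Chakravarty et al. 1982) and for optimal partitions with monotone sizes (Anily and Federgruen 1991, Chang et al. 2006). It also gives polynomial algorithms when the number of parts or of subject types is fixed (Hwang et al. 1999, Onn 2021). In our setting, sizes need not be monotone and neither number is fixed.

Our contributions are as follows. First, for known risks, we determine exactly which orders of distinct sizes can be uniquely optimal. They are the permutations that avoid the pattern 132, so their number is a Catalan number. Second, we turn this structure into what are, to our knowledge, the first polynomial algorithms for known risks under a limit on distinct sizes or under prescribed sizes. The approach also handles any budget constraint on expected errors and tests. Aprahamian et al. (2019) formulate budget-constrained testing as a constrained shortest path problem and give a polynomial algorithm for a special case. Third, we prove that the size limit makes static design NP-hard when each batch comes from one of several iid populations. These instances are easy without the limit. We do not settle the static problem for a single iid population, which is the setting of Aprahamian et al. (2020).

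Section 2 introduces the notation, and Section 3 formulates the models. Section 4 presents the results, Section 5 gives an example, and Section 6 concludes. Proofs are in the appendix.

## 2. The Notation and the Decision Problem

A batch consists of $N$ subjects with risks $p_1\le\dots\le p_N$. Given these risks, subject $m$ is positive with probability $p_m$, independently of the others. Let $q_m=1-p_m$ and $Q(B)=\prod_{m\in B}q_m$.

A *testing scheme* $\boldsymbol\Omega=(\Omega_1,\dots,\Omega_g)$ is a partition of $\{1,\dots,N\}$ into groups of sizes $n_i=|\Omega_i|$. Its *shape* is the multiset of these sizes, and $\|\boldsymbol\Omega\|$ is the number of distinct sizes. A group of size one is an *individual test*. A larger group is a *pool*: it is tested once, and its members are tested individually if the outcome is positive. The test has sensitivity $Se$ and specificity $Sp$, with $\kappa\equiv Se+Sp-1\ge0$. Except in Remark 2, these do not depend on group size.

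**Definition 1.** A scheme is *ordered* if its groups are intervals. An ordered scheme is identified with its *size sequence* $(n_1,\dots,n_g)$, read from low risk to high risk.

**Definition 2.** A size sequence is *132-free* if there are no $i<j<k$ with $n_i\le n_k<n_j$. It is *noncrossing* if it has no subsequence $a,b,a,b$ with $a\ne b$.

For distinct sizes, being 132-free is the usual avoidance of the pattern 132. Noncrossing is meant as in Kreweras (1972). Every 132-free sequence is noncrossing, because $a,b,a,b$ contains both $a,b,a$ and $b,a,b$, and one of these has its larger entry in the middle.

## 3. Optimization Models and the Objective Function

### 3.1. The Objective Function

Let $I$ be the set of individually tested subjects, $J$ the set of pooled subjects, and $h$ the number of pools. Define
$$W(\boldsymbol\Omega)=\sum_{i:\,n_i\ge2}n_i\,Q(\Omega_i).$$
The expected numbers of false negatives, false positives, and tests are (Aprahamian et al. 2020, Section 3.2)
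$$FN=(1-Se)\sum_{m\in I}p_m+(1-Se^2)\sum_{m\in J}p_m,\tag{1}$$
$$FP=(1-Sp)\Big[\sum_{m\in I}q_m+Se\sum_{m\in J}q_m-\kappa W\Big],\tag{2}$$
$$T=|I|+h+Se\,|J|-\kappa W.\tag{3}$$
The cost is $C=\lambda_1FN+\lambda_2FP+\lambda_3T$, with nonnegative weights. It is additive over groups. We write $c(s,n)$ for the cost of the group $\{s+1,\dots,s+n\}$. Running sums and products give all these values in $O(N^2)$ operations.

### 3.2. Optimization Models

We consider three problems.

- **Dynamic model (DM).** Given the risk vector and $\gamma$, minimize $C(\boldsymbol\Omega)$ subject to $\|\boldsymbol\Omega\|\le\gamma$.
- **Assignment model (AM).** Given the risk vector and a shape, minimize $C(\boldsymbol\Omega)$ over schemes of that shape.
- **Static model (SM).** Given $\gamma$ and the distribution of the sorted risk vector, choose one partition of the ranks to minimize $\mathbf E[C(\boldsymbol\Omega)]$ subject to $\|\boldsymbol\Omega\|\le\gamma$.

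All three range over all partitions, ordered or not. Problem **AM** describes a laboratory that fixes its group sizes but may fill them differently for each batch. Problem **DM** also arises in static design when the order statistics are replaced by their expectations, as in McMahan et al. (2012).

## 4. Structural Properties and Algorithms

### 4.1. The Order of the Group Sizes

Interchange two equally large sets of subjects between two groups, one set being the whole of the smaller group. Whether this helps depends only on the two sizes and on the subjects who stay in the larger group. Applying this observation on both sides of a group gives the following lemma.

**Lemma 1.** *Let $1>q_1>\dots>q_N>0$, and let $w$ be any positive function on the sizes. Suppose that $\boldsymbol\Omega$ maximizes $\sum_i w(n_i)Q(\Omega_i)$ among schemes of its shape. Then $\boldsymbol\Omega$ is ordered. Moreover, if a group of size $b$ has an earlier group of size $a<b$ and a later group of size $c<b$, not necessarily adjacent to it, then*
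$$\frac{\log w(b)-\log w(a)}{b-a}<\frac{\log w(b)-\log w(c)}{b-c}.\tag{4}$$

The first assertion is the classical consecutiveness property (Hwang 1975, Chakravarty et al. 1982). The new ingredient is (4). It excludes $a=c$ for every $w$, and it forces $a>c$ when $w(n)=n$.

**Theorem 1.** *For every risk vector and every scheme, there is an ordered scheme of the same shape, with the individual tests last and a 132-free size sequence, for which none of $FN$, $FP$, and $T$ is larger.*

No further restriction on the order of distinct sizes holds in general. Call a permutation of $\{1,\dots,g\}$ *realizable* if some instance of **AM** with $g$ distinct pool sizes has a unique optimal ordered scheme, whose sizes are in the same relative order as the permutation.

**Theorem 2.** *Suppose that $\kappa>0$ and $\lambda_2(1-Sp)+\lambda_3>0$. A permutation is realizable if and only if it avoids 132. Hence, exactly $\frac1{g+1}\binom{2g}{g}$ of the $g!$ orders are realizable. This remains true if all risks must lie below any given positive bound.*

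### 4.2. Exact Algorithms for Known Risk

In a noncrossing sequence, any other size that appears between two consecutive occurrences of $n$ appears nowhere outside that stretch. Distinct sizes can therefore be counted separately inside and outside it. This suggests an interval recursion of the usual type for noncrossing structures.

For $0\le s\le t\le N$ and $0\le k\le\gamma$, the value $f(s,t,k)$ concerns partitions of $\{s+1,\dots,t\}$ with at most $k$ sizes. The value $f_n(s,t,k)$ concerns those that begin with size $n$ and use at most $k$ other sizes. Set $f(t,t,k)=f_n(t,t,k)=0$. For $s<t$, set
$$f_n(s,t,k)=c(s,n)+\min_{\substack{s+n\le u\le t\\0\le j\le k}}\big\{f(s+n,u,j)+f_n(u,t,k-j)\big\},\tag{5}$$
$$f(s,t,k)=\min_{1\le n\le t-s}f_n(s,t,k-1).\tag{6}$$
Here an empty minimum is $+\infty$, and $f(s,t,0)=+\infty$ for $s<t$.

**Theorem 3.** *For every given risk vector, the following hold.*

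1. *The optimal value of **DM** is $f(0,N,\gamma)$, and an optimal scheme can be found in $O(\gamma^2N^4)$ arithmetic operations.*
2. *Problem **AM** with $g$ groups can be solved in $O(N^2+Ng^3)$ operations.*
3. *In $O(\gamma^2N^6)$ operations, one can compute a list of $O(N^2)$ schemes, each with at most $\gamma$ sizes, such that every scheme with at most $\gamma$ sizes is weakly dominated in $(FN,FP,T)$ by a member of the list. Without the size limit, $O(N^3)$ operations suffice.*

By part 3, any nondecreasing function of $(FN,FP,T)$ can be minimized, subject to upper bounds on other such functions, by scanning the list. This includes minimizing misclassification under a testing budget.

**Remark 1.** Suppose that each risk is known only to lie in an interval, and that $\lambda_1(1-Se)\ge\lambda_2(1-Sp)$. Then the worst-case cost of every scheme is attained at the upper endpoints (Aprahamian et al. 2020, Theorem 1). Parts 1 and 2 therefore also solve the robust problems for a given batch.

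**Remark 2.** Suppose that dilution makes the sensitivity of a pool an arbitrary function $Se(n)\ge1-Sp$, and that the objective is $T$. Among schemes of a given shape, minimizing $T$ means maximizing $\sum_iw(n_i)Q(\Omega_i)$, where $w(1)=0$ and $w(n)=n(Se(n)+Sp-1)$ for $n\ge2$. Approximate $w$ and the risks by data that satisfy the hypotheses of Lemma 1. In the limit, we obtain an ordered optimum with no subsequence $a,b,a$ in which $a<b$. This optimum is noncrossing, so part 1 continues to hold.

### 4.3. Static Schemes

Averaging over batches can destroy the structure of Theorem 1, and with it tractability.

**Theorem 4.** *Problem **SM** is NP-hard, even with $N$ in unary, a perfect test, the objective $T$, and all risks in $\{0,1\}$, in each of the following settings:*

1. *The sorted risk vector is drawn from an explicitly given finite distribution.*
2. *A risk distribution is drawn from an explicitly given finite list, with given probabilities, and the $N$ risks are then iid from it.*

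*Without the size limit, these instances are solvable in polynomial time.*

Setting 2 is the model of a laboratory whose batches come from clinics with different prevalence rates.

## 5. Example: A Group Size That Returns

Consider a perfect test, the objective $T$, and $\gamma=2$. Let the batch contain 30 subjects of risk 0, nine of risk 0.2, and 30 of risk 1. As verified in the appendix, an optimal size sequence is
$$(30,\,3,\,3,\,3,\,30),$$
with $T=39.392$, and it is the only optimal sequence with any individual tests placed last. The highest-risk subjects are pooled because individual testing would use up one of the two permitted sizes. A recursion that charges for every change of size would count three sizes and reject this scheme. Recursion (5) charges for the size 30 once.

## 6. Conclusions and Suggestions for Future Research

For known risks, Dorfman group sizes can always be arranged optimally in a 132-free order, and every 132-avoiding order is needed. This structure makes prescribed shapes, limits on distinct sizes, and budget constraints tractable. For static schemes, the size limit causes NP-hardness once prevalence varies between batches.

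The main remaining case is **SM** for a single iid population. Recursion (5)–(6) applies to expected group costs as well, and it returns a scheme at least as good as every feasible noncrossing one. Proving that some best ordered static scheme is noncrossing would therefore solve the network model of Aprahamian et al. (2020) in polynomial time, given its edge costs. Our interchange does not prove this, because the better direction can depend on the realized risks. A second question is whether Remark 2 extends to misclassification costs.

## Appendix A. Mathematical Proofs

**Proof of Lemma 1.** Take two groups, of sizes $a$ and $b$, with union $U$. If $z$ is the product of the $q_m$ over the first group, their joint value is $w(a)z+w(b)Q(U)/z$. This is strictly convex in $z>0$. Over all $a$-subsets of $U$, it can therefore be maximized only at the largest or the smallest $z$. These are attained only by the first $a$ and the last $a$ members of $U$. Thus one of any two groups lies entirely before the other, and $\boldsymbol\Omega$ is ordered.

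Now let groups $A$, $B$, and $D$ appear in this order, with sizes $a$, $b$, and $c$, where $a,c<b$. Let $M$ be the first $b-a$ members of $B$. Interchanging $A$ with $B\setminus M$ preserves the shape and changes the objective by
$$\big(w(b)Q(M)-w(a)\big)\big(Q(A)-Q(B\setminus M)\big).$$
The second factor is positive, so optimality gives $Q(M)\le w(a)/w(b)$.

Let $M'$ be the last $b-c$ members of $B$. Interchanging $D$ with $B\setminus M'$ changes the objective by
$$\big(w(c)-w(b)Q(M')\big)\big(Q(B\setminus M')-Q(D)\big).$$
Again the second factor is positive, so $Q(M')\ge w(c)/w(b)$.

The sets $M$ and $M'$ are a proper initial segment and a proper final segment of $B$. Because the $q_m$ strictly decrease, comparing geometric means gives
$$\Big(\frac{w(a)}{w(b)}\Big)^{\frac1{b-a}}\ge Q(M)^{\frac1{b-a}}>Q(B)^{\frac1b}>Q(M')^{\frac1{b-c}}\ge\Big(\frac{w(c)}{w(b)}\Big)^{\frac1{b-c}}.$$
Taking logarithms yields (4). □

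**Proof of Theorem 1.** We first move the individual tests, as in Aprahamian et al. (2020). Suppose that $i\in I$, $j\in J$, and $i<j$, and interchange these two subjects. Then $FN$ changes by $-Se(1-Se)(p_j-p_i)\le0$. The quantity $\sum_Iq_m+Se\sum_Jq_m$ changes by $-(1-Se)(q_i-q_j)\le0$, and $W$ does not decrease. By (1)–(3), none of the three measures increases. After finitely many interchanges, $I$ consists of the last subjects.

With $I$ and the shape fixed, $FN$ is constant, and $FP$ and $T$ are nonincreasing in $W$. It remains to maximize $W$ over partitions of $J$. Assume first that the $q_m$ are distinct and lie in $(0,1)$, and apply Lemma 1 to $J$ with $w(n)=n$. By concavity of the logarithm, $(\log b-\log a)/(b-a)$ is decreasing in $a<b$. Hence (4) forces $a>c$, and every maximizer is ordered and 132-free.

For general risks, approximate them by such vectors. There are finitely many partitions, so one ordered, 132-free partition is a maximizer along a subsequence. By continuity, it is a maximizer in the limit.

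Finally, appending sizes equal to one creates no forbidden triple. Indeed, $n_i\le n_k=1$ would place an individual test before the pool $j$. □

**Proof of Theorem 2.** Necessity follows from Theorem 1. For sufficiency, the assumptions imply that, for a fixed shape without individual tests, $C$ is strictly decreasing in $W$. We therefore seek instances in which a given order uniquely maximizes $W$.

Describe subjects by their *levels* $x_m=-\log q_m\in(0,\infty)$, so that a pool $B$ has value $|B|\exp(-\sum_{m\in B}x_m)$. Let $V(\mathcal I)$ be the maximum value of $W$ in an instance $\mathcal I$. For a positive integer $K$, form $K\mathcal I$ by multiplying every size by $K$ and replacing each subject of level $x$ by $K$ subjects of level $x/K$. This multiplies the value of every group in every order by $K$. Thus $K\mathcal I$ realizes the same permutation, and its risks tend to zero as $K$ grows. This proves the last assertion of the theorem, given the others.

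A 132-avoiding permutation has the form $(L,g,R)$, where $L$ and $R$ avoid 132 and every entry of $L$ exceeds every entry of $R$. This standard decomposition also gives the Catalan count (see Knuth 1968, Section 2.2.1). We use induction and two constructions.

*Step 1: Appending a largest size.* If $L$ is empty, a single pool realizes $(L,g)$. Otherwise, let $\mathcal I$ realize $L$, with $\ell$ subjects and maximum level $x^*$. Fix $y>x^*$. Append $b>\ell$ subjects of level $y$, and add the size $b$ to the shape.

An order with $b$ last has the value of the induced order in $\mathcal I$, plus $be^{-by}$. Among these orders, $(L,g)$ is uniquely best, and its value exceeds $V(\mathcal I)$.

Suppose that $b$ is not last. Its group has value at most $be^{-(b-\ell)y}$. The groups before it have the same values as in the induced order in $\mathcal I$. Each group after it consists of new subjects, and so loses at least
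$$\zeta=\min_n n\big(e^{-nx^*}-e^{-ny}\big)>0,$$
where $n$ ranges over the sizes in $\mathcal I$. The total is at most $V(\mathcal I)-\zeta+be^{-(b-\ell)y}$, which is below $V(\mathcal I)$ for large $b$. Hence $(L,g)$ is realizable.

*Step 2: Appending smaller sizes.* Assume that $R$ is nonempty. Let $\mathcal I$ realize $(L,g)$, and let $\mathcal J$ realize $R$, with $r$ subjects and minimum level $y$. Concatenate $K\mathcal I$ and $\mathcal J$, taking $K>r$ so large that all levels in $K\mathcal I$ are at most $y/2$. Call the sizes from $K\mathcal I$ *large*. They exceed all sizes from $\mathcal J$.

Among orders with all large groups first, the value separates into two parts. The order $(L,g,R)$ is uniquely best, with value $KV(\mathcal I)+V(\mathcal J)$.

In any other order, some large group contains a subject from $\mathcal J$. Compare the large groups with those of the induced order in $K\mathcal I$. Each has been shifted weakly to the right, so its value has not increased. For a group containing a subject from $\mathcal J$, the sum of levels has increased by at least $y/2$. That group loses at least $Kv_0(1-e^{-y/2})$, where $v_0>0$ is the smallest value of any group in any order in $\mathcal I$. The groups that are not large contribute at most $r$. The total is therefore at most
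$$KV(\mathcal I)-Kv_0(1-e^{-y/2})+r,$$
which is below $KV(\mathcal I)$ for large $K$. □

**Proof of Theorem 3.** *Part 1.* We use induction on $t-s$, in both directions.

Every finite value of $f(s,t,k)$ is the cost of an ordered partition of $\{s+1,\dots,t\}$ with at most $k$ sizes. Likewise, every finite value of $f_n(s,t,k)$ is the cost of one with at most $k$ sizes other than $n$. This is immediate from (5) and (6), because a size shared by two subproblems is merely counted twice.

Conversely, $f(s,t,k)$ is at most the cost of any noncrossing sequence with at most $k$ sizes. Also, $f_n(s,t,k)$ is at most the cost of any noncrossing sequence that begins with $n$ and has at most $k$ other sizes. To see the latter, write the sequence as $(n,U,U')$, where $U$ does not contain $n$, and $U'$ is empty or begins with $n$. Both $U$ and $U'$ are noncrossing. They share no size $a$, since that would give the subsequence $n,a,n,a$. In (5), take $u$ to be the end of $U$ and $j$ to be its number of sizes. The claim for $f$ then follows from (6).

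By Theorem 1, **DM** has an ordered, noncrossing optimum, so its value is $f(0,N,\gamma)$. There are $O(\gamma N^3)$ states, each requiring $O(\gamma N)$ operations. Storing the minimizers recovers the scheme.

*Part 2.* Sort the prescribed sizes as $m_1\le\dots\le m_g$. Take a 132-free ordered optimum and label its groups by these indices, assigning increasing labels from left to right among equal sizes. The labels avoid 132. Indeed, a 132 pattern at positions $i<j<k$ would give $n_i\le n_k\le n_j$, and the labeling rule excludes $n_k=n_j$.

Let $A(s,l,r)$ be the least cost of placing the sizes $m_l,\dots,m_r$ consecutively after subject $s$, with labels avoiding 132. Set $A(s,l,r)=0$ if $l>r$. Splitting at the largest label gives
$$A(s,l,r)=\min_{l\le k\le r}\big\{A(s,k,r-1)+c(s_k,m_r)+A(s_k+m_r,l,k-1)\big\},$$
where $s_k=s+m_k+\dots+m_{r-1}$. The optimal value is $A(0,1,g)$. There are $O(Ng^2)$ states, with $O(g)$ choices each.

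*Part 3.* By Theorem 1, it suffices to consider schemes that pool the first $m$ subjects in a noncrossing order and test the rest individually. Fix $m$ and the number $h$ of pools. By (1)–(3), maximizing $W$ then minimizes all three measures at once. The pools may use $\gamma$ sizes if $m=N$, and $\gamma-1$ sizes otherwise.

Run (5)–(6) with sizes $n\ge2$, group costs $-nQ(\{s+1,\dots,s+n\})$, and an additional index for the exact number of pools. The new index multiplies both the number of states and the number of choices by $O(N)$. Keep one scheme for each feasible pair $(m,h)$. Without the size limit, the same maxima are the values of longest paths with $h$ edges from $0$ to $m$, all of which can be computed in $O(N^3)$ operations. □

**Proof of Theorem 4.** Let $Z$ be the number of zero-risk subjects, and let $G(t)=\Pr(Z<t)$. A pool of size $n$ whose largest rank is $t$ has expected cost $1+nG(t)$. An individual test costs one.

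*Step 1: Standard form.* Sort the pools of any scheme by their largest ranks. The largest rank in the $j$th pool is at least the total size of the first $j$ pools. Placing the pools consecutively from rank one, with the individual tests last, therefore preserves the shape and does not increase the cost. We consider only schemes in this form. Without the size limit, the problem is thus a shortest path problem, whose edge costs are computable in polynomial time in both settings.

*Step 2: The construction.* We reduce from Vertex Cover, which is NP-complete (Karp 1972). The graph has vertices $1,\dots,\nu$ and edges $1,\dots,\mu$, where $\mu\ge1$. The question is whether it has a cover of size at most $k$. Set $\gamma=\mu+k$. For an integer $K\ge4\mu$, define
$$a_v=K(\nu+v),\qquad d_e=K\nu(e+4),\qquad D_e=d_1+\dots+d_e,\qquad N=D_\mu,$$
with $D_0=0$. The numbers $d_e-a_v=K(\nu(e+3)-v)$ are distinct for distinct pairs $(e,v)$. They are at least $3K\nu$, and so exceed every $a_v$.

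For an integer $0\le\sigma\le K/6$, define a random variable $Z_\sigma$ as follows. For each edge $e=\{u,v\}$ with $u<v$, it has the following atoms, which we call *marks*:

| Mark | Probability |
|---|---|
| $\sigma+D_{e-1}+a_u$ | $1/(2a_u)$ |
| $\sigma+D_{e-1}+a_v$ | $1/(2(a_v-a_u))$ |
| $\sigma+D_e$ (only if $e<\mu$) | $1/K$ |

The remaining probability is placed on $N$. Marks of the third kind are *boundaries*. They divide the ranks into $\mu$ blocks, each with two *inner* marks. Every mark has probability at least $1/(4K\nu)$, and the marks have total probability at most $2\mu/K\le1/2$. The last mark lies more than $5\mu$ below $N$.

Let $G_\sigma(t)=\Pr(Z_\sigma<t)$ and $B_\sigma=\sum_{t=1}^NG_\sigma(t)$. Then $B_\sigma\ge B_0-2\mu\sigma/K$. Under $Z_\sigma$, the pool $\{s+1,\dots,t\}$ costs $\sum_{m=s+1}^tG_\sigma(m)+\chi(s,t)$, where its *excess* is
$$\chi(s,t)=1+\sum_{\text{marks }\tau:\ s<\tau<t}\Pr(Z_\sigma=\tau)\,(\tau-s).$$

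A *selection* chooses an endpoint $x_e$ of every edge $e$. Its scheme divides block $e$ into pools of sizes $a_{x_e}$ and $d_e-a_{x_e}$. It has exactly $\mu+|\{x_1,\dots,x_\mu\}|$ distinct sizes. Under $Z_0$, each block has excess $5/2$ for either choice, so the scheme costs $B_0+5\mu/2$.

*Step 3: A nearly optimal scheme determines a cover.* Let $\varepsilon=1/(12\nu)$. We claim that, if a scheme with at most $\gamma$ sizes costs less than $B_\sigma+5\mu/2+\varepsilon$ under $Z_\sigma$, then the graph has a cover of size at most $k$.

Consider first any partition of $\{1,\dots,N\}$ into intervals, and its total excess. Process its cut points from right to left. Suppose that a cut $t$ is not a mark, and let $t'$ be the next cut, or $N$ if there is none.

- If no mark lies strictly between $t$ and $t'$, delete $t$. The total excess falls by one.
- Otherwise, move $t$ to the first such mark $\tau$. The excess of the left interval is unchanged, and that of the right interval falls by at least $(\tau-t)/(4K\nu)$.

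Now all cuts are marks. If a boundary is not a cut, the interval straddling it starts at least $3K\nu$ earlier. Adding this cut lowers the total excess by at least $3\nu-1$.

Once all boundaries are cuts, consider the block of edge $\{u,v\}$, first for $\sigma=0$. Its excess is $3$ if both inner marks are cuts, and $5/2$ if exactly one is. If neither is, its excess is
$$\frac32+\frac{\nu+v}{2(v-u)}\ge\frac52+\frac1{\nu-1}.$$
For $\sigma>0$, these values are unchanged in all blocks but the first, where they can only increase.

It follows that every partition into intervals has total excess at least $5\mu/2$. If the total excess is below $5\mu/2+\varepsilon$, then no cut was deleted or added, and every cut moved by less than $K/3$. Moreover, the resulting cuts are those of a selection, shifted by $\sigma$. Each original size then differs from the corresponding size in that selection by less than $K/3$. The sizes in a selection are multiples of $K$, so the original partition has at least as many distinct sizes as the selection.

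It remains to exclude individual tests. Since $G_\sigma\le1/2$, a scheme with $r\ge1$ individual tests costs at least $B_\sigma+r/2$ plus the excess of its pools. If $r>5\mu$, this is at least $B_\sigma+5\mu/2+1/2$. If $r\le5\mu$, the last pool can be extended to $N$ without changing its excess, and the same bound follows.

Thus the scheme in the claim has only pools, and some selection has at most $\mu+k$ sizes. The endpoints chosen by that selection form a cover of size at most $k$. This proves the claim.

*Step 4: Setting 1.* Take $K=4\mu$ and $Z=Z_0$. There are at most $3\mu$ risk vectors, and $N\le5K\nu\mu^2$ is polynomial. By Steps 2 and 3, the optimal cost is at most $B_0+5\mu/2$ if and only if a cover of size at most $k$ exists.

*Step 5: Setting 2.* Let $\Delta=\lceil N^{2/3}\rceil$ and $\eta=2\exp(-2\Delta^2/N)$. Since $K\le N\le5K\nu\mu^2$, we have $\Delta/K=O((\nu\mu^2)^{2/3}K^{-1/3})$. We can therefore choose $K$, polynomial in $\mu$ and $\nu$, such that
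$$2\Delta\le K/6\qquad\text{and}\qquad N\eta+4\mu\Delta/K<\varepsilon/2.$$

Replace each mark $\tau$ of $Z_0$ by a population, chosen with the same probability, in which each subject independently has risk zero with probability $(\tau+\Delta)/N$, and risk one otherwise. Replace the atom $N$ by the population in which all risks are zero.

By the inequality of Hoeffding (1963), the population for $\tau$ gives $\tau\le Z\le\tau+2\Delta$ with probability at least $1-\eta$. Hence
$$G_{2\Delta}(t)-\eta\le G(t)\le G_0(t)+\eta\quad\text{for all }t.$$

If a cover of size at most $k$ exists, a feasible selection costs at most $B_0+5\mu/2+\varepsilon/2$. Conversely, suppose that a feasible scheme costs at most this amount. Under $Z_{2\Delta}$, it costs at most
$$B_0+\frac{5\mu}2+\frac\varepsilon2+N\eta<B_{2\Delta}+\frac{5\mu}2+\varepsilon,$$
and Step 3 gives a cover of size at most $k$. □

**Verification of the example.** Measure a scheme by its saving $69-T$. A pool $B$ saves $|B|Q(B)-1$, and an individual test saves zero. The stated scheme saves $29+3(0.536)-1=29.608$. By Theorem 1, we may consider ordered schemes with the individual tests last. Put $\rho=0.536/3$. Direct calculation gives three bounds.

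- A group of $j$ subjects of risk 0.2 saves at most $\rho j$, with equality only at $j=3$.
- A pool containing a subject of risk one saves $-1$.
- A group with $z\ge1$ zero-risk subjects and $j\ge1$ subjects of risk 0.2 saves at most $z-1+\min\{1.048,\ \rho j+0.57\}$. There is at most one such group.

Let $r$ groups contain zero-risk subjects. The saving is at most $32.178-r$, and at most $31.178-r$ if there are no individual tests. This rules out $r\ge3$, and also $r=2$ without individual tests.

If $r=2$ with individual tests, the only pool size is at least 15. No pool then lies among the nine middle subjects, and the saving is at most $29.048$.

If $r=1$ and the first pool has more than 30 members, the saving is at most $23.8+1.608$. If it has exactly 30, the saving is at most 29 with individual tests, and at most $29.608$ without them. Equality holds only for the stated sequence. □
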